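# Hölder metric subregularity of exponential systems: polynomial bounds in every fixed codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convergence theory of the Levenberg–Marquardt method at singular solutions depends on a Hölder order that is usually unknown. We bound this order for square systems of $N$ exponential terms with one multiplier per term, under two spanning conditions. Outside a set of multipliers of codimension at least $k+1$, every real solution, isolated or not, is Hölder metrically subregular of order $(4N)^{-12k}$, and the merit function satisfies the corresponding Łojasiewicz gradient inequality. For fixed $k$, the reciprocal of this order is polynomial in $N$ and does not depend on the exponents. An example shows that the form $N^{-\Theta(k)}$ is optimal. The order $(4N)^{-3N}$ is valid with no exceptional multipliers. For exponents outside an algebraic hypersurface and all nonzero multipliers, we obtain subregularity of order $1/(N+1)$. The first two bounds apply to moiety conserved steady states of biochemical reaction networks.

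## 1 Introduction

Let $h:\mathbb R^m\to\mathbb R^m$ be real analytic, with zero set $\Omega$ and merit function $\psi:=\frac12\|h\|^2$. We write $\nabla h$ for the transposed Jacobian. By the work of Łojasiewicz [14], for each $x^*\in\Omega$ there are $\delta\in\,]0,1]$ and $\beta>0$ such that, for $x$ near $x^*$,
$$\beta\,\mathrm{dist}(x,\Omega)\le\|h(x)\|^{\delta}\tag{1}$$
and
$$\beta\|h(x)\|^{2-\delta}\le\|\nabla h(x)h(x)\|.\tag{2}$$
Condition (1) is *Hölder metric subregularity* of order $\delta$. Condition (2) is the *Łojasiewicz gradient inequality* for $\psi$ with exponent $\theta=1-\delta/2$.

Ahookhosh, Aragón Artacho, Fleming and Vuong [1] used these conditions to prove local convergence of a Levenberg–Marquardt method; see also [2,16]. Both the admissible regularisation parameters and the rate depend on $\theta$. For the steady state equations that motivated [1], analyticity shows that $\theta$ exists but gives no value for it.

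Those equations belong to the class of *exponential systems*
$$h_\kappa(x):=\sum_{j=1}^N\kappa_j\exp(a_j^Tx)\,b_j=0,\qquad x\in\mathbb R^m.\tag{3}$$
In a reaction network, the vectors $a_j,b_j\in\mathbb R^m$ record kinetic orders and stoichiometry, and the multipliers $\kappa_j$ record rate constants and conserved totals. We assume that the $b_j$ span $\mathbb R^m$ and that $\kappa$ belongs to
$$\mathcal K:=\{\kappa\in\mathbb R^N:\text{ the }a_j\text{ with }\kappa_j\ne0\text{ span }\mathbb R^m\}.$$

Two extreme cases have been studied. For almost every $\kappa$, all solutions are nonsingular and $\delta=1$; see [9]. For arbitrary $\kappa$, the known bounds on $1/\delta$ are at least exponential in the size of the system.

- For polynomials of degree $d$ in $m$ variables they have the form $d^{O(m)}$ [3,7].
- Gabrielov's theory of Pfaffian multiplicities [10] gives $2^{N^2/2+O(N\log N)}$ for (3), independently of the $a_j$.
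- For the larger class of Noetherian functions, Gabrielov and Khovanskii [11] bounded isolated multiplicities. Binyamini and Novikov [6] treated non-isolated zeros, with a doubly exponential bound.

Neither extreme describes continuation or bifurcation analysis, where a few parameters of a large model are varied and singular solutions cannot be avoided. Transversality theory does not settle this case either, because varying multipliers does not produce a generic family of mappings.

Our main result, Theorem 2, shows that the exponential growth is governed by the number of tuned parameters. Outside a subset of $\mathcal K$ of Hausdorff dimension at most $N-k-1$, inequalities (1) and (2) hold at every solution with
$$\delta=(4N)^{-3\min\{4k,N\}}.$$
The exceptional set is empty when $4k\ge N$, which also improves the worst-case bound of [10] for these systems. Example 1 shows that orders as small as $((N-1)/k)^{-k}$ occur in codimension $k$.

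Our second result, Theorem 3, allows all nonzero multipliers but requires the $a_j$ to avoid an algebraic hypersurface. It gives (1) with $\delta=1/(N+1)$. Koiran and Skomra [13] asked whether the multiplicity of an isolated intersection of two sparse curves in the torus is polynomial in their number of terms; see [4,15] for partial results. Theorem 3 answers this affirmatively for generic pairs of supports. The question remains open for arbitrary supports.

Theorem 2 rests on a gradient inequality for polynomials restricted to integral manifolds of polynomial vector fields (Theorem 1). For a single nonsingular trajectory, multiplicity bounds graded by codimension are due to Binyamini [5], who refined work of Nesterenko and Gabrielov. Following [7,10], we reduce the gradient inequality to a curve of minimisers. We then study the variational equation along that curve. This replaces the successive eliminations of [10] and the induction of [6] by one application of Bézout's theorem.

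Section 2 collects preliminary results, and Section 3 proves the inequality on integral manifolds. Exponential systems are treated in Section 4 and reaction networks in Section 5. Section 6 lists some open questions.

## 2 Hölder metric subregularity and Łojasiewicz inequalities

**Definition 1.** An analytic function $F$ on an analytic manifold satisfies the *gradient inequality with exponent $\theta$* at a zero $u^*$ if $|F|^\theta\le C\|\nabla F\|$ near $u^*$ for some $C>0$.

This property does not depend on the local coordinates. Note also that (2) persists when $\delta$ is decreased. The following implication is standard.

**Lemma 1.** *If (2) holds near $x^*$, then so does (1), with the same $\delta$ and possibly another $\beta$.*

*Proof.* Take a closed ball around $x^*$ on which (2) holds. There, $\chi:=\|h\|^\delta$ satisfies $\|\nabla\chi\|\ge\delta\beta$ wherever $h\neq0$. Let $y$ minimise $\chi(y)+\frac{\delta\beta}2\|y-x\|$ over the ball. Then $\frac{\delta\beta}2\|y-x\|\le\chi(x)$, so $y$ is an interior point when $x$ is close to $x^*$. If $h(y)\ne0$, minimality would give $\|\nabla\chi(y)\|\le\delta\beta/2$. Hence $y\in\Omega$. ∎

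The method of [1] is
$$x_{i+1}=x_i-\big(\nabla h(x_i)\nabla h(x_i)^T+\mu_iI\big)^{-1}\nabla h(x_i)h(x_i),\qquad \mu_i=\xi_i\|h(x_i)\|^\eta+\omega_i\|\nabla h(x_i)h(x_i)\|^\eta.\tag{4}$$
Here $\xi_i$ and $\omega_i$ are bounded and nonnegative, and $\inf\xi_i+\inf\omega_i>0$. In view of Lemma 1, the second main theorem of [1] has the following special case.

**Fact 1** ([1, Theorem 2]). *Let $h$ be analytic and satisfy (2) near $x^*$ with $\delta<1$, and let $\eta\in\,]0,\delta/2[$. If $x_0$ is sufficiently close to $x^*$, then*
$$\psi(x_i)=O\big(i^{-1/(1-\delta)}\big),\qquad \mathrm{dist}(x_i,\Omega)=O\big(i^{-\delta/(2-2\delta)}\big).$$

The next lemma removes the regular equations from a system. We write $\lesssim$ for an inequality up to a constant factor.

**Lemma 2.** *Let $h=(h',h'')$ vanish at $x^*$, where $h'$ is a submersion at $x^*$ and $h''$ takes values in $\mathbb R^c$. Let $X$ be the manifold $\{h'=0\}$ near $x^*$, and let $\delta\in\,]0,1[$. Suppose that the function $(x,\lambda)\mapsto\lambda^Th''(x)$ on $X\times\mathbb R^c$ satisfies the gradient inequality with exponent $1-\delta$ at $(x^*,\lambda_0)$ for every $\lambda_0$. Then (2) holds near $x^*$.*

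*Proof.* Choose coordinates $(y,w)$ in which $h=(y,g(y,w))$, and put $g_0:=g(0,\cdot)$. By compactness,
$$|\lambda^Tg_0|^{1-\delta}\lesssim\|\nabla g_0\,\lambda\|+\|g_0\|\tag{5}$$
near $x^*$, uniformly for $\|\lambda\|\le1$.

At a point where $h\ne0$, write $h/\|h\|=(\nu',\nu'')$ and $G:=\|\nabla h\,h\|/\|h\|$. Then $\|\nu'+\nabla_yg\,\nu''\|\lesssim G$ and $\|\nabla_wg\,\nu''\|\lesssim G$. Since $\|y\|\le\|h\|$, we also have $\|g_0\|\lesssim\|h\|$ and $\|\nabla g_0\,\nu''\|\lesssim G+\|h\|$. Moreover,
$$\|h\|=\nu''^Tg_0+(\nu'+\nabla_yg\,\nu'')^Ty+O(\|y\|^2)=\nu''^Tg_0+O\big((G+\|h\|)\|h\|\big).$$
Thus, near $x^*$, either $G$ exceeds a fixed positive constant or $\|h\|\le2|\nu''^Tg_0|$. In the second case, (5) gives $\|h\|^{1-\delta}\lesssim G+\|h\|$, and the last term can be absorbed. In both cases $\|h\|^{1-\delta}\lesssim G$, which is (2). ∎

Below, *definable* means definable in the o-minimal structure $\mathbb R_{\rm an}$ of restricted analytic functions.

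**Fact 2** ([8]). *A definable set of measure zero is nowhere dense. If $u$ lies in the closure of a definable set $Z$, there is an analytic arc $\gamma$ with $\gamma(0)=u$ and $\gamma(\tau)\in Z$ for small $\tau>0$.*

**Fact 3** ([17, Theorem 3.4.3]). *A $C^\infty$ mapping between manifolds sends the set where its rank is at most $s$ to a set of Hausdorff dimension at most $s$.*

## 3 A gradient inequality on integral manifolds

### 3.1 Orders of vanishing along a trajectory

Let $K$ be a subfield of $\mathbb R$ and let $u=(u_1,\dots,u_M)$. Put $\mathcal O:=\mathbb C[[\tau]]$ and $\mathbb F:=\mathbb C((\tau))$. A rational function $w\in K(u)$ is *defined along* an arc $\gamma\in\mathcal O^M$ if its denominator does not vanish identically on $\gamma$. We then write $\operatorname{ord}w$ for the order of $w\circ\gamma\in\mathbb F$, and call $w$ *bounded* if $w\circ\gamma\in\mathcal O$. The degree of $w$ is the larger of the degrees of its numerator and denominator.

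Fix an arc $\gamma$, a polynomial vector field $V$ over $K$, and polynomials $t,f_1,f_2\in K[u]$. Set $f:=f_1/f_2$, and let
$$e\ge\deg V+\deg t+\deg f_1+\deg f_2,\qquad \Delta:=2M^2e.$$
We make two assumptions in this subsection.

**(A1)** The vector $V(\gamma)$ is parallel to $\gamma'$, we have $t(\gamma(0))=0$, and none of $t,f_1,f_2,Vt$ vanishes identically on $\gamma$.

The field $V$ may vanish at $\gamma(0)$. Reparametrise so that $t\circ\gamma=\tau^\rho$, and put
$$D:=\frac{t}{Vt}\,V,\qquad\vartheta:=\frac\tau\rho\frac d{d\tau}.$$
Then $D(\gamma)=\vartheta\gamma$. For a row vector $\sigma\in\mathbb F^M$, define $\mathcal L\sigma:=\vartheta\sigma+\sigma J_D(\gamma)$, where $J_D$ is the Jacobian matrix of $D$. If $w$ is defined along $\gamma$ and $a\in\mathbb F$, the chain and product rules give, along $\gamma$,
$$Dw=\vartheta w,\qquad\mathcal L(dw)=d(Dw),\qquad\mathcal L(a\sigma)=(\vartheta a)\sigma+a\mathcal L\sigma.\tag{6}$$

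**(A2)** There are rows $\sigma_1,\dots,\sigma_{M-1}\in\mathcal O^M$, linearly independent over $\mathbb F$, with $\sigma_i\gamma'=0$ and $\mathcal L\sigma_i=0$.

The essential requirement in (A2) is that the $\sigma_i$ have no poles. Without it, the trajectories $(\tau^q,\tau^{q'})$ of linear vector fields would contradict Proposition 2 below.

We start with a lattice argument of the kind used for regular singular differential equations [12].

**Lemma 3.** *Every $a\in\mathbb F^n$ belongs to $\mathcal O^n+\sum_{l=1}^n\mathcal O\,\vartheta^la$.*

*Proof.* Suppose $a\in\tau^{-J}\mathcal O^n$ with $J\ge1$. The module $\mathcal M:=\mathcal O^n+\sum_{l\ge0}\mathcal O\,\vartheta^la$ lies between $\mathcal O^n$ and $\tau^{-J}\mathcal O^n$, so it is free of rank $n$. The operator $\vartheta$ acts linearly on the complex vector space $Q:=\mathcal M/(\tau\mathcal M+\mathcal O^n)$. This space has dimension at most $n$, and $a$ is a cyclic vector. Hence $a,\dots,\vartheta^{n-1}a$ span $Q$.

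The operator $\prod_{j=1}^J(\vartheta+j/\rho)$ removes the polar part of $a$, so it annihilates $Q$. Its constant term is nonzero, and therefore $\vartheta$ is invertible on $Q$. It follows that $\vartheta a,\dots,\vartheta^na$ span $Q$. Nakayama's lemma completes the proof. ∎

**Proposition 1.** *There are $c_0\in K(u)$ and bounded functions $w_i,c_i\in K(u)$, $1\le i\le M-1$, the latter of degree at most $\Delta$, such that*
$$\frac{df}f=c_0\,dt+\sum_{i=1}^{M-1}c_i\,dw_i\tag{7}$$
*as an identity of rational one-forms.*

*Proof.* The case $M=1$ is trivial. Otherwise, put $z_1:=Df/f$ and $z_{l+1}:=Dz_l$. These functions are bounded by (6).

Along $\gamma$, the rows $dt/t,\sigma_1,\dots,\sigma_{M-1}$ form a basis of $\mathbb F^M$, and $\mathcal L$ annihilates each of them. Write $df/f=a_0\,dt/t+\sum_ia_i\sigma_i$. Applying $\mathcal L^l$ gives
$$dz_l=(\vartheta^la_0)\frac{dt}t+\sum_i(\vartheta^la_i)\sigma_i .$$
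By (A2), each $\sigma_i$ is an $\mathcal O$-linear combination of the $du_j$. Lemma 3 therefore shows that, modulo $\mathbb F\,dt$, the row $df/f$ lies in the $\mathcal O$-module generated by
$$du_1,\dots,du_M,\ dz_1,\dots,dz_{M-1}.$$
This module is free of rank $M-1$. Since $\mathcal O$ is local, a basis $dw_1,\dots,dw_{M-1}$ can be chosen among these generators. The determinant of $dt,dw_1,\dots,dw_{M-1}$ then does not vanish identically on $\gamma$. Cramer's rule yields (7) with coefficients defined along $\gamma$, and $c_1,\dots,c_{M-1}$ are bounded by the choice of the basis.

To estimate the degrees, put $R:=(Vt)f_1f_2$. Say that a function has *level* $j$ if it can be written as $Q/R^j$ with $\deg Q\le je$. The functions $u_i$ and $z_1$, and the coefficients of $D$ and $df/f$, have level 1. Levels add under multiplication, and a partial derivative raises the level by one. Hence $z_l$ has level $2l-1$, so the $w_i$ and the coefficients of $dw_i$ have level $2M-2$. Multiply every row except $dt$ by $R^{2M-2}$. The determinants in Cramer's formula for $c_i$, $i\geq1$, become polynomials of degree at most $2M^2e$. ∎

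Identity (7) holds on the whole ambient space. This lets us replace the possibly transcendental arc $\gamma$ by an algebraic valuation.

**Proposition 2.** *Let $1\le\ell\le M$, and suppose that $M-\ell$ coordinates of $\gamma(0)$ are algebraically independent over $K$. Write $\operatorname{ord}f/\operatorname{ord}t=q'/q$ in lowest terms, with $q\ge1$. Then $q\le(\deg t)\Delta^{\ell-1}$.*

*Proof.* The proof has three parts.

*Construction of a valuation.* Put $y:=f^q/t^{q'}$, and let $\mathcal E$ be the list of the functions $u_j$, $w_i$ and $c_i$ with $i\ge1$. The domain $A:=K[\mathcal E,y,y^{-1}]$ has fraction field $K(u)$ and consists of bounded functions. Evaluation along $\gamma$ at $\tau=0$ defines a homomorphism $A\to\mathbb C$, whose kernel $\mathfrak p$ contains $t$.

In the normalisation $\widetilde A$, choose a prime above $\mathfrak p$, and inside it a prime $\mathfrak q$ minimal over $t\widetilde A$. By Krull's principal ideal theorem, $\widetilde A_{\mathfrak q}$ is a discrete valuation ring. Its valuation $v$ satisfies $v(t)>0$ and $v(y)=0$, so
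$$v(f)/v(t)=q'/q.\tag{8}$$
Its residue field $\Bbbk$ has transcendence degree $M-1$ over $K$. Let $\Bbbk_0$ be the subfield generated over $K$ by the residues of $\mathcal E$. Then $\Bbbk$ is algebraic over $\Bbbk_0(\bar y)$.

*The field $\Bbbk_0$ has transcendence degree $M-1$.* Otherwise $\bar y$ is transcendental over $\Bbbk_0$. Choose $\zeta=(\zeta_1,\dots,\zeta_{M-2})$ in $\mathcal E$ whose residues form a transcendence basis of $\Bbbk_0$. By Hensel's lemma, the completion of $\widetilde A_{\mathfrak q}$ has a coefficient field containing $K(y,\zeta)$. After a finite extension $\Bbbk'$ of this field, we obtain an embedding $\widetilde A_{\mathfrak q}\subset\Bbbk'[[\pi]]$ in which $t$ is a power of $\pi$.

The derivation $\partial/\partial y$ of $K(y,\zeta)$ extends uniquely to $\Bbbk'$. Let $\partial$ be its coefficientwise extension to $\Bbbk'((\pi))$, so that $\partial t=0$. The constant term of $w_i$ is algebraic over $K(\zeta)$, and hence $\partial w_i\in\pi\Bbbk'[[\pi]]$. Evaluating (7) on $\partial$ gives
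$$\frac1{qy}=\frac{\partial f}f=\sum_{i\geq1}c_i\,\partial w_i\in\pi\Bbbk'[[\pi]].$$
This is impossible, since $y$ is a unit.

*The degree bound.* Since $\mathfrak q\cap A\subset\mathfrak p$, the $M-\ell$ given coordinates have algebraically independent residues. Complete them to a list $\zeta_1,\dots,\zeta_{M-1}$ in $\mathcal E$ with algebraically independent residues. At most $\ell-1$ of these functions have degree greater than one.

The restriction of $v$ to $K(t,\zeta_1,\dots,\zeta_{M-1})$ has value group $\mathbb Z\,v(t)$. By (8), the ramification index of $v$ over this field is a multiple of $q$. Consequently,
$$q\le[K(u):K(t,\zeta_1,\dots,\zeta_{M-1})].$$
The right-hand side is the number of points in a generic fibre of the rational map $(t,\zeta_1,\dots,\zeta_{M-1})$. By Bézout's inequality for isolated solutions, it is at most $(\deg t)\Delta^{\ell-1}$. ∎

### 3.2 The gradient inequality

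**Theorem 1.** *Let $V_1,\dots,V_p$ be polynomial vector fields and $P$ a polynomial on $\mathbb R^M$, all of degree at most $d\ge1$ and with coefficients in a field $K\subset\mathbb R$. Let $\Lambda\subset\mathbb R^M$ be an analytic submanifold of dimension $p\ge1$, each of whose tangent spaces has the $V_j$ as a basis. Let $1\le\ell\le M$, and assume that*
$$\operatorname{trdeg}_KK(u)\ge M-\ell\quad\text{for every point }u\in\Lambda.\tag{9}$$
*Then $P|_\Lambda$ satisfies the gradient inequality at each of its zeros with exponent $1-1/E$, where*
$$E:=2d\,(16pM^2d)^{\ell-1}.$$

*Proof.* Fix a zero $u^*$, and put $g:=\sum_j(V_jP)^2$. Locally on $\Lambda$, this is comparable to $\|\nabla(P|_\Lambda)\|^2$. Since $P$ can be replaced by $-P$, it suffices to prove $P^{2-2/E}\lesssim g$ where $P>0$. We may assume that $u^*$ is a limit of such points.

*Step 1: a curve of minimisers.* Choose $b(u):=\varrho-\|u-u_0\|^2$ with rational coefficients such that $b(u^*)>0$ and $B:=\Lambda\cap\{b\ge0\}$ is compact. An analytic arc $\gamma$ in $\Lambda$ satisfies $\gamma'=\sum_j\alpha_jV_j(\gamma)$ with analytic $\alpha_j$. If $P\circ\gamma$ vanishes at $0$ but not identically, differentiating it gives
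$$\operatorname{ord}g\le2(\operatorname{ord}P-1).\tag{10}$$
By Fact 2, there is thus an $\varepsilon_0>0$ such that $g>0$ on $B\cap\{0<P<\varepsilon_0\}$.

On $U:=\Lambda\cap\{b>0,\ 0<P<\varepsilon_0\}$, define
$$\Phi(u):=\log g(u)-\log b(u)+\lambda^Tu,\qquad\lambda\in\mathbb R^M,$$
and consider the mapping
$$U\times\mathbb R\ni(u,\nu)\longmapsto\big(V_j\Phi-\nu V_jP\big)_{j=1}^p .\tag{11}$$
Its derivative with respect to $\lambda$ is surjective. By parametric transversality, $0$ is a regular value of (11) for almost every $\lambda$. The exceptional set is definable, so Fact 2 allows us to fix a rational $\lambda$ with this property.

For every small $\varepsilon>0$, the set $U\cap\{P=\varepsilon\}$ is nonempty. The function $\Phi$ attains its minimum there, because it tends to $+\infty$ as $b\to0$. The minimisers form a definable set. Hence there is an analytic arc $\gamma$ in $\Lambda$ such that $P(\gamma(0))=0$ and $\gamma(\tau)$ is one of these minimisers for small $\tau>0$.

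*Step 2: the curve is a trajectory.* After renumbering, $V_1P$ does not vanish identically on $\gamma$. The functions $G_j:=gb\,V_j\Phi$ are polynomials of degree at most $5d$. Put
$$s_j:=(V_1P)G_j-(V_jP)G_1,\qquad j=2,\dots,p.$$
These polynomials have degree at most $7d-1$ and vanish on $\gamma$. Up to a nonvanishing factor, they arise from (11) by solving its first equation for $\nu$. Therefore the $(p-1)\times p$ matrix $(V_is_j)$ has full rank at $\gamma(\tau)$ for small $\tau>0$.

Let $H_i$ be its signed maximal minors, and put $V:=\sum_iH_iV_i$, with $V:=V_1$ if $p=1$. Then $Vs_j=0$ identically. For small $\tau>0$, the vector $V(\gamma(\tau))$ is nonzero and parallel to $\gamma'(\tau)$. Thus (A1) holds with $t=P$, $f_1=g$ and $f_2=b$. All these data are defined over $K$. Since $\deg V\le(p-1)(8d-2)+d$, we may take $e=8pd$.

*Step 3: verification of (A2).* The $p-1$ rows $ds_j(\gamma)$ belong to $\mathcal O^M$ and annihilate $\gamma'$. They satisfy $\mathcal L(ds_j)=d(Ds_j)=0$.

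For the remaining $M-p$ rows, let $J_j$ be the Jacobian matrix of $V_j$, and solve
$$\sigma'+\sigma\sum_j\alpha_jJ_j(\gamma)=0,$$
with initial values forming a basis of the annihilator of $T_{\gamma(0)}\Lambda$. This linear equation has no singularity, so its solutions belong to $\mathcal O^M$. They satisfy
$$(\sigma V_i(\gamma))'=\sum_j\alpha_j\,\sigma[V_j,V_i](\gamma).$$
On $\Lambda$, each bracket is a combination of $V_1,\dots,V_p$ with analytic coefficients. By uniqueness, $\sigma V_i(\gamma)=0$ for all $i$.

Write $D=\sum_jA_jV_j$, where $A_j=PH_j/VP$. Then $A_j\circ\gamma=(\tau/\rho)\alpha_j$ and $J_D=\sum_j(A_jJ_j+V_j\,dA_j)$. The terms $V_j\,dA_j$ are annihilated by $\sigma$, so $\mathcal L\sigma=0$. These $M-p$ rows annihilate the tangent spaces of $\Lambda$, on which the $ds_j$ are independent for small $\tau>0$. This proves (A2).

*Step 4: the exponent.* Apply Proposition 2, using (9) at $\gamma(0)$. The rational number $\alpha:=\operatorname{ord}(g/b)/\operatorname{ord}P$ has denominator at most $E/2$. By (10) we have $\alpha<2$, and therefore $\alpha\le2-2/E$.

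Let $u\in\Lambda$ be close to $u^*$ with $P(u)>0$, and choose $\tau>0$ with $P(\gamma(\tau))=P(u)$. Since $\Phi(\gamma(\tau))\le\Phi(u)$ and $b(u^*)>0$,
$$P(u)^{2-2/E}\le P(u)^\alpha\lesssim(g/b)(\gamma(\tau))\lesssim g(u).\qquad∎$$

**Remark 1.** For $\ell=M$, condition (9) is void. Theorem 1 then applies to every real Noetherian function in the sense of [6], with $\Lambda$ the graph of its chain, and gives $E=(Md)^{O(M)}$. The fields need not be integrable away from $\Lambda$. The Łojasiewicz inequality in [6, Theorem 2] has exponent $(Md)^{M^{O(p)}}$.

## 4 Explicit orders for exponential systems

### 4.1 Arbitrary exponents

**Theorem 2.** *Let $a_j,b_j\in\mathbb R^m$, $1\le j\le N$, with the $b_j$ spanning $\mathbb R^m$. For an integer $k\ge0$, put*
$$\delta_k:=(4N)^{-3\min\{4k,N\}}.$$
*Let $\mathcal S_k$ be the set of $\kappa\in\mathcal K$ for which $h_\kappa$ has a zero where (1) or (2) fails with $\delta=\delta_k$. If $4k<N$, then $\mathcal S_k$ has Hausdorff dimension at most $N-k-1$. If $4k\ge N$, it is empty.*

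*Proof.* By Lemma 1, it suffices to consider (2). Put $u_j(x):=\kappa_j\exp(a_j^Tx)$. The mapping $x\mapsto u(x)$ is an immersion, because $\kappa\in\mathcal K$.

Suppose first that $4k\ge N$. Let $\Lambda$ be the image of a small ball around a zero. Its tangent spaces are spanned by the linear fields $V_i:=\sum_ja_{ji}u_j\,\partial/\partial u_j$. Apply Theorem 1 to $P:=\frac12\|\sum_ju_jb_j\|^2$, with $d=2$, $p=m$ and $\ell=M=N$. We obtain (2) with
$$1/\delta=E/2=2(32mN^2)^{N-1}\le(4N)^{3N}.$$

Suppose now that $4k<N$. Let $K$ be the countable field generated by the entries of the $a_j$ and $b_j$. We discard two sets of multipliers.

The set $\{(x,\kappa):h_\kappa(x)=0\}$ is a manifold of dimension $N$, since the derivative of $h_\kappa(x)$ in $\kappa$ is surjective. Its projection onto $\kappa$ has rank $N-c$ at a point where $\nabla h_\kappa$ has corank $c$. By Fact 3, the multipliers admitting a zero of corank greater than $k$ form a set of dimension at most $N-k-1$. This is the first set.

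The points $u\in\mathbb R^N$ with $\operatorname{trdeg}_KK(u)<N-m-k$ lie in countably many algebraic sets of dimension at most $N-m-k-1$. The second set consists of the vectors $(u_j\exp(-a_j^Tx))_j$ with such a $u$ and with $x\in\mathbb R^m$. Its dimension is also at most $N-k-1$. For $\kappa$ outside it,
$$\operatorname{trdeg}_KK(u(x))\ge N-m-k\quad\text{for every }x\in\mathbb R^m.\tag{12}$$

Let $\kappa\in\mathcal K$ avoid both sets, and let $x^*$ be a zero of corank $c\le k$. If $c=0$, then (2) holds with $\delta=1$. Otherwise, permute the equations so that $h_\kappa=(h',h'')$, where $h'$ has $m-c$ components and is a submersion at $x^*$. Split $b_j=(b_j',b_j'')$ accordingly. Near $x^*$, the manifold $X=\{h'=0\}$ is embedded by $u$ in the linear space
$$Y:=\Big\{u\in\mathbb R^N:\sum_ju_jb_j'=0\Big\}.$$
This space is defined over $K$ and has dimension $N-m+c$. We use a subset of the $u_j$ as coordinates on it.

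The Jacobian of $h'$ is $J'(u)=\sum_ju_jb_j'a_j^T$. Cramer's rule gives $c$ vectors $\xi_l(u)$ with polynomial entries over $K$, of degree at most $m-c$, which satisfy $J'\xi_l=0$ identically and are independent near $u(x^*)$. The fields
$$V_l:=\sum_ju_j\,a_j^T\xi_l(u)\frac\partial{\partial u_j},\qquad l=1,\dots,c,$$
have degree at most $m$, are tangent to $Y$, and span the tangent spaces of $u(X)$.

We apply Theorem 1 in $Y\times\mathbb R^c$, with
$$\Lambda:=u(X)\times\mathbb R^c,\qquad P(u,\lambda):=\lambda^T\sum_ju_jb_j'',$$
and with the fields $V_l$ and $\partial/\partial\lambda_l$. Here $p=2c\le2N$, $M=N-m+2c\le2N$ and $d\le N$. By (12), condition (9) holds with $\ell=\min\{k+2c,M\}\le3k$. Hence
$$E\le2N(128N^4)^{3k-1}\le(4N)^{12k}.$$
Lemma 2 now gives (2) with $\delta=1/E\ge\delta_k$. ∎

In particular, suppose that any $k$ multipliers are declared free. For almost every choice of the other $N-k$, the order $\delta_k$ is valid for *all* values of the free multipliers with $\kappa\in\mathcal K$. Indeed, the projection of $\mathcal S_k$ onto those $N-k$ coordinates has measure zero.

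The next example shows that the power of $N$ must grow linearly with $k$.

**Example 1.** Fix $q\ge2$ and $k\ge1$. Take variables $x_{ij}$ with $1\le i\le k$ and $1\le j<q$. Define linear forms $x_{iq}$, with integer coefficients, by
$$\sum_{j=1}^q(-1)^j\binom qjx_{ij}=x_{i-1,1},\qquad x_{0,1}:=0.\tag{13}$$
Consider the system
$$h_{ij}:=\kappa_{ij}e^{x_{ij}}-j\kappa_{i1}e^{x_{i1}}+(j-1)\kappa_0=0,\qquad1\le i\le k,\quad2\le j\le q.$$
It has the form (3), with $m=k(q-1)$ and $N=kq+1$.

Set all multipliers equal to one, and put $z_i:=e^{x_{i1}}-1$. The equations say that $e^{x_{ij}}=1+jz_i$. Thus (13) becomes $W(z_i)=\log(1+z_{i-1})$, where $z_0=0$ and
$$W(z):=\sum_{j=0}^q(-1)^j\binom qj\log(1+jz)=-(q-1)!\,z^q+O(z^{q+1}).$$
Hence $x=0$ is an isolated solution.

Now let $z_k:=\tau$, and determine $z_{k-1},\dots,z_1$ from the relations with $i\ge2$. Put $x_{ij}:=\log(1+jz_i)$ for $j<q$. Along this arc, $x$ has order one in $\tau$. All components of $h$ vanish except $h_{1q}$, which has order $q^k$. Therefore (1) forces
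$$\delta\le q^{-k}=\Big(\frac{N-1}k\Big)^{-k}.$$
Translating $x$ and rescaling $h$ gives a manifold of multipliers of dimension $m+1=N-k$ with the same property. This manifold cannot be contained in a set of dimension $N-k-1$. Thus the form $N^{-\Theta(k)}$ is optimal for fixed $k$, and also throughout $k\le N^{1-\varepsilon}$ for fixed $\varepsilon>0$. ◇

### 4.2 Generic exponents

If the exponents are generic, no nonzero multipliers need to be excluded. Here we work over $\mathbb C$.

**Theorem 3.** *Let $b_1,\dots,b_N$ span $\mathbb C^m$. There is a proper algebraic subset $\mathcal A\subset\mathbb C^{mN}$ with the following property. If $a=(a_1,\dots,a_N)\notin\mathcal A$ and all $\kappa_j$ are nonzero, then near every zero $x^*\in\mathbb C^m$ of $h_\kappa$,*
$$\|x-x^*\|^{N+1}\lesssim\|h_\kappa(x)\|.\tag{14}$$
*In particular, every zero is isolated and has multiplicity at most $(N+1)^m$.*

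*Proof.* By changing $\kappa$, we may assume that $x^*=0$. If (14) fails, curve selection gives an arc $\gamma\in\mathcal O^m$ of some order $\rho\ge1$ such that
$$h_\kappa(\gamma)\equiv0\pmod{\tau^L},\qquad L:=(N+1)\rho+1.\tag{15}$$
For fixed $\rho$, the triples $(a,\kappa,\gamma\bmod\tau^L)$ with these properties form a locally closed algebraic set. We claim that its projection onto $a$ is not dominant.

Otherwise, by generic smoothness, there is a point of this set at which every direction $\dot a$ lifts to a tangent vector $(\dot a,\dot\kappa,\dot\gamma)$. Put $J:=\nabla h_\kappa(\gamma)^T$. Linearising (15) gives
$$\sum_j(\dot\kappa_j+\kappa_j\dot a_j^T\gamma)\exp(a_j^T\gamma)\,b_j+J\dot\gamma\equiv0\pmod{\tau^L}.$$
Let $Z$ be the complex span of the classes of $\exp(a_j^T\gamma)b_j$ in $\mathcal O^m/(J\mathcal O^m+\tau^L\mathcal O^m)$. Taking $\dot a$ with a single nonzero entry shows that $\gamma_iZ\subset Z$ for every $i$.

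The $\gamma_i$ act nilpotently, so $Z$ is also stable under multiplication by $\exp(-a_j^T\gamma)$. It therefore contains the classes of the $b_j$, and hence of all constant vectors. Since $\dim Z\le N$, we have $\gamma_i^NZ=0$. Choosing $\gamma_i$ of order $\rho$, we get
$$\tau^{N\rho}\mathcal O^m\subset J\mathcal O^m+\tau^L\mathcal O^m.$$
By Nakayama's lemma, $\tau^{N\rho}\mathcal O^m\subset J\mathcal O^m$. Thus $J$ is invertible over $\mathbb F$, and $\tau^{N\rho}J^{-1}$ has no pole. Differentiating (15) in $\tau$ gives $J\gamma'\in\tau^{L-1}\mathcal O^m$. Hence $\gamma'$ has order at least $L-1-N\rho=\rho$, whereas its order is $\rho-1$. This proves the claim.

The set of exponents for which (14) fails for some $\kappa$ thus lies in countably many proper algebraic sets. It is also semialgebraic, because (14) depends only on the Taylor polynomial of degree $N+1$. Decompose it into finitely many connected real analytic manifolds. By Baire's theorem and analytic continuation, each of them lies in one of those algebraic sets. This gives $\mathcal A$.

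Finally, by (14) and Rouché's theorem, $h_\kappa$ has the same multiplicity at $x^*$ as its Taylor polynomial of degree $N+1$. Bézout's theorem gives the last assertion. ∎

For two Laurent polynomials in two variables with $s$ terms each, take $N=2s$ and let each $b_j$ be a unit vector. Theorem 3 bounds their intersection multiplicities in $(\mathbb C\setminus\{0\})^2$ by $(2s+1)^2$. This holds for all nonzero coefficients, provided the pair of supports avoids a hypersurface depending only on $s$.

## 5 Application to biochemical reaction networks

Consider a network with $m$ species and $n$ reversible reactions, with forward and reverse stoichiometric matrices $F$ and $R$. Let $r$ be the rank of $R-F$. Let $\bar S$ consist of $r$ independent rows of $R-F$, and let the rows of $L$ be a basis of its left null space. In logarithmic concentrations, the moiety conserved steady states studied in [1] are the zeros of
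$$h(x)=\begin{pmatrix}\bar S\big(k_f\circ\exp(F^Tx)-k_r\circ\exp(R^Tx)\big)\\L\exp(x)-l_0\end{pmatrix},\tag{16}$$
where $\circ$ is the componentwise product. The parameters $(k_f,k_r,l_0)$ range over $\mathbb R_{++}^{2n}\times\mathbb R^{m-r}$, which has dimension $n_p:=2n+m-r$.

**Corollary 1.** *Let $1\le k<n_p$ and $\delta:=(8(m+n))^{-12k}$. Outside a set of parameters of Hausdorff dimension at most $n_p-k-1$, the following hold at every zero $x^*$ of (16).*

1. *The mapping $h$ is Hölder metrically subregular of order $\delta$, and $\psi$ satisfies the gradient inequality with exponent $1-\delta/2$.*
2. *For every $\eta\in\,]0,\delta/2[$, the method (4), started sufficiently close to $x^*$, attains the rates in Fact 1.*

*With $\delta:=(8(m+n))^{-6(m+n)}$, both conclusions hold for all parameters. The statements remain true if the matrices in the exponents of the reaction rates are replaced by arbitrary real matrices.*

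*Proof.* Give each term $e^{x_i}$ in the conservation equations a positive multiplier, and regard the entries of $l_0$ as multipliers of constant terms. This produces a system (3) with $N=n_p+m\le2(m+n)$. Its vectors $b_j$ span $\mathbb R^m$, and its multipliers belong to $\mathcal K$.

The set $\mathcal S_k$ is invariant under the changes of multipliers induced by translations of $x$. A unique translation makes the $m$ new multipliers equal to one. Thus a diffeomorphism identifies the relevant part of $\mathcal S_k$ with the product of $\mathbb R^m$ and a set of parameters of (16). By Theorem 2, the latter set has dimension at most $n_p-k-1$. This proves the first conclusion, and the second follows from Fact 1. The assertion for all parameters is the case $4k\ge N$ of Theorem 2. No property of the kinetic exponents was used. ∎

Some parameters must be excluded from any polynomial bound, even for small stoichiometric coefficients.

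**Example 2.** Take species $X_i,Y_i$, $1\le i\le s$, with each pair having total concentration 2. For every $i$, include the reactions
$$3Y_i\rightleftharpoons X_i+2Y_i,\qquad2X_i+Y_i\rightleftharpoons3X_i .$$
Their forward and reverse constants are $(1,3)$ and $(3,1)$ for $i=1$, and $(1,15)$ and $(15,1)$ for $i\ge2$. For $i\ge2$, also include
$$X_{i-1}+Y_i\rightleftharpoons X_{i-1}+X_i,\qquad Y_{i-1}+X_i\rightleftharpoons Y_{i-1}+Y_i,$$
both with constants $(8,4)$. This network conserves mass and has $n=4s-2$ reversible reactions.

Write the concentrations of $X_i$ and $Y_i$ as $1+z_i$ and $1-z_i$. The net production rate of $X_1$ is $-8z_1^3$, and that of $X_i$ is $8z_{i-1}-32z_i^3$ for $i\ge2$. The only steady state is $z=0$. Along the arc $z_s=\tau$, $z_{i-1}=4z_i^3$, the residual has order $3^s$. Hence (1) requires $\delta\le3^{-(n+2)/4}$. ◇

**Remark 2.** For small integer kinetic orders, the bound of [7] can be better than the bound for all parameters in Corollary 1, although it is still exponential in $m$. Our results do not estimate the constant $\beta$ or the size of the neighbourhood. The certified values of $\eta$ are also far below those used in the experiments of [1].

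## 6 Conclusion and further research

For square exponential systems satisfying the two spanning conditions, the worst Hölder order in a fixed codimension $k$ of the multipliers is $N^{-\Theta(k)}$. This gives explicit parameters and rates for the method of [1] on reaction networks of any stoichiometry, including at non-isolated steady states.

Three questions remain. Example 1 is not a reversible network, and we do not know whether reversibility permits a bound depending on $k$ alone. Without exceptional multipliers, there is a gap between the exponential lower bound on $1/\delta$ in Example 2 and the upper bound $N^{O(N)}$. Finally, for a fixed number of variables, it is open whether a polynomial bound holds for all exponents and all multipliers simultaneously.
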